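\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\edge}{edge}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\ov}{ov}

\begin{document}

\title{The Price of Quantile Normalization for Sugeno Classifiers:\\ The Case of Independent Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study a limit of the method of Abbaszadeh and H\"ullermeier for learning Sugeno classifiers. Their method turns each feature into a utility through its distribution function, without consulting the labels, and then fits a threshold and a capacity. We ask how far it can be improved by better fitting or more data. We assume $m$ independent continuous features and balanced, noise-free labels that are themselves produced by a $k$-maxitive Sugeno classifier. For every fixed $k\ge 2$, we show that the best threshold and the best capacity, of any order, have worst-case error $1/2-\Theta(m^{-k/(2k+8)})$. The worst-case advantage over random guessing is $\Theta(\log\log m/\log m)$ for $k=1$, and $\Theta(\log m/\sqrt m)$ for $k\ge 2\lceil\log_2 m\rceil$. We also show that any other monotone transformation chosen without the labels leaves a polynomially small worst-case advantage, already for $k=2$.
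\end{abstract}

\section{Introduction}

Aggregation functions such as the Sugeno and the Choquet integral compare the values of different criteria with each other. Before they can be used in machine learning, the features must therefore be mapped to a common utility scale. The learning method of Abbaszadeh and H\"ullermeier \cite{AH} does this by replacing each feature value with its empirical quantile. Only afterwards are the labels used, to fit a threshold and a $k$-maxitive capacity by linear programming. Their experiments suggest that little is lost by fitting these last two components one after the other.

The loss caused by the first step is less well understood. For the Choquet integral, Bouyssou et al.\ \cite{BCLMM} argue by means of examples that utilities and capacities should be learned together. We are not aware, however, of any bound on the classification error that results from fixing the utilities of a Sugeno classifier in advance. Such a bound would apply to every improvement of the later steps.

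In this paper, we determine this error in a setting that should favor the method. The features are independent and continuous, their distributions are known, the classes are balanced, and the labels are given exactly by a $k$-maxitive Sugeno classifier. For fixed $k\ge2$, the best classifier based on quantiles beats random guessing, in the worst case, by
\[
\Theta\big(m^{-k/(2k+8)}\big)\,.
\]
For $k=2,3,4$, the rates are $m^{-1/6}$, $m^{-3/14}$, and $m^{-1/4}$. The result has two halves. We construct targets whose rules combine conditions of two or three different rarities, so that no common quantile fits them. We then show that no other target of order $k$ is harder, up to a factor depending only on $k$. We also find the rates for $k=1$ and for $k\ge2\lceil\log_2 m\rceil$.

Technically, the closest work concerns monotone functions on the uniform Boolean cube. Random systems of rules were used by Talagrand \cite{Tal}, and by Mossel and O'Donnell \cite{MO} in their study of noise sensitivity. Blum, Burch, and Langford \cite{BBL} used them to show that polynomially many queries cannot guarantee an advantage beyond $O(\log m/\sqrt m)$, and O'Donnell and Wimmer \cite{OW} showed that this advantage can be attained. The same rate appears in our result for large $k$. In those learning problems, the learner sees the bits on which the label depends. Here, data are unlimited, but each feature is cut at a point that may differ from the one that matters. To our knowledge, the rates for fixed $k$ have no counterpart in that literature.

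Section~\ref{sec:model} recalls the Sugeno classifier and fixes the setting, and Section~\ref{sec:results} states the results. The hard targets are constructed in Section~\ref{sec:hard}, and the matching guarantee is proved in Section~\ref{sec:good}. Section~\ref{sec:conclusion} concludes. An elementary lemma and the remaining bounds for the two extreme ranges of $k$ are proved in the appendix.

\section{The Sugeno Classifier}
\label{sec:model}

\subsection{Definition and Rule Representation}

A capacity on $[m]=\{1,\ldots,m\}$ is a monotone set function $\mu$ with $\mu(\emptyset)=0$ and $\mu([m])=1$. It is $k$-maxitive if $\mu(A)=\max\{\mu(B) \mid B\subseteq A,\ |B|\le k\}$ for all $A$. Given non-decreasing maps $f_i:\mathbb{R}\to[0,1]$ and a threshold $\beta\in(0,1]$, the Sugeno classifier is
\[
h(\vec x)=\ind\Big(S_\mu\big(f_1(x_1),\ldots,f_m(x_m)\big)\ge\beta\Big),
\qquad
S_\mu(\vec u)=\bigvee_{A\subseteq[m]}\Big(\mu(A)\wedge\bigwedge_{i\in A}u_i\Big).
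\]
As noted in \cite{AH}, it can be written as
\begin{equation}\label{eq:rules}
h(\vec x)=g\big(\{i \mid f_i(x_i)\ge\beta\}\big),\qquad g(A)=\ind(\mu(A)\ge\beta),
\end{equation}
which is also the form of the noncompensatory sorting model \cite{BM}. We call the minimal sets $A$ with $g(A)=1$ the \emph{rules} of $g$. If $\mu$ is $k$-maxitive, all rules have size at most $k$. Conversely, a non-constant monotone $g:2^{[m]}\to\{0,1\}$ with rules of size at most $k$ is itself a $k$-maxitive capacity.

\subsection{Targets and Transformations}

Throughout, the features $x_i$ are independent with continuous distribution functions $F_i$. Thus, the variables $U_i=F_i(x_i)$ are independent and uniform on $[0,1]$. Up to a null set, each event $f_i(x_i)\ge\beta$ has the form $U_i>1-p_i$, where $p_i$ is its probability. A \emph{target of order $k$} is a label
\[
Y=g(W),\qquad W=\{i \mid U_i>1-p_i\},
\]
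where $g$ is monotone with rules of size at most $k$, and $\Prob(Y=1)=1/2$. By \eqref{eq:rules}, these are exactly the balanced labels produced by $k$-maxitive Sugeno classifiers. We may assume $0<p_i<1$, since constant conditions can be substituted into $g$.

The \emph{edge} of a transformation $f=(f_1,\ldots,f_m)$ on a target $Y$ is
\[
\edge(Y,f)=\sup_{\mu,\beta}\Big(\tfrac12-\Prob\big(h(\vec x)\ne Y\big)\Big),
\]
where $\mu$ ranges over all capacities, whether $k$-maxitive or not. The \emph{quantile transformation} is $F=(F_1,\ldots,F_m)$. It is the large-sample limit of the interpolated empirical distribution functions $\hat f_i$ used in \cite{AH}. Indeed, replacing $F$ by $\hat f$ changes any classifier with probability at most $2m\max_i\|\hat f_i-F_i\|_\infty$, which tends to zero almost surely by the Glivenko--Cantelli theorem.

\section{The Price of an Unsupervised Transformation}
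\label{sec:results}

We are interested in the worst-case edge of the quantile transformation,
\[
\Delta_k(m)=\inf\{\edge(Y,F)\mid Y \text{ is a target of order } k \text{ on } m \text{ features}\}.
\]
This quantity does not depend on the $F_i$. Note that every target has edge $1/2$ under its own transformation.

\begin{theorem}\label{thm:main}
As $m\to\infty$, the following hold.
\begin{itemize}
\item[(a)] $\Delta_1(m)=\Theta(\log\log m/\log m)$.
\item[(b)] For fixed $k\ge2$, $\Delta_k(m)=\Theta(m^{-k/(2k+8)})$, with constants depending on $k$.
\item[(c)] Uniformly for $2\lceil\log_2m\rceil\le k\le m$, $\Delta_k(m)=\Theta(\log m/\sqrt m)$.
\end{itemize}
\end{theorem}

One may hope to do better with another normalization, perhaps one that treats different features differently. The next result limits the possible gain.

\begin{theorem}\label{thm:any}
Let the features be independent and continuous, and let $f$ be any non-decreasing transformation. For fixed $r\ge1$ and large $m$, there is a target $Y$ of order $2r$ with $\edge(Y,f)=O(m^{-r/(2r+6)})$. There is also a target of order $2\lceil\log_2m\rceil$ with $\edge(Y,f)=O(\log m/\sqrt m)$. The constants do not depend on $f$.
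\end{theorem}

For the proofs, we first eliminate the capacity. Given $\vec q\in[0,1]^m$, put
\[
Z=\{i\mid U_i>1-q_i\},\qquad G=\E[Y\mid Z],\qquad \Delta(\vec q)=\E|G-\E G|\,.
\]
We write $\Delta(q)$ if all $q_i$ are equal to $q$. Let $W_i$ and $Z_i$ be the indicators of $i\in W$ and $i\in Z$, and let $\hat W_i=\E[W_i\mid Z_i]$. With $\rho(p,q)=\min(p,q)/\max(p,q)$, we have
\begin{equation}\label{eq:kappa}
\kappa_i:=\Cov(W_i,Z_i)=\min(p_i,q_i)\big(1-\max(p_i,q_i)\big),\qquad
\Var\hat W_i\le p_i\,\rho(p_i,q_i).
\end{equation}
The inequality follows from $\Var\hat W_i=\kappa_i^2/(q_i(1-q_i))$ and is trivial for $q_i\in\{0,1\}$. Since $\kappa_i\ge0$, each $\hat W_i$ is non-decreasing in $Z_i$. Hence, the conditional expectation given $Z$ of a monotone function of $W$ is a monotone function of $Z$.

\begin{proposition}\label{prop:edge}
Let $q_i(\beta)=\Prob(f_i(x_i)\ge\beta)$. For every target $Y$,
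\[
\edge(Y,f)\le\sup_\beta\Delta(\vec q(\beta)),\qquad \edge(Y,F)=\sup_{0<q<1}\Delta(q).
\]
\end{proposition}

\begin{proof}
By \eqref{eq:rules}, a classifier with threshold $\beta$ is a function of the set $Z$ belonging to $\vec q(\beta)$. Its error is at least $\E\min(G,1-G)=1/2-\Delta(\vec q(\beta))$, with equality for $\ind(G>1/2)$. For $f=F$, we have $q_i(\beta)=1-\beta$. If $\Delta(q)>0$, then $\ind(G>1/2)$ is monotone and non-constant in $Z$, and therefore a capacity.
\end{proof}

\section{Constructing Hard Targets}
\label{sec:hard}

\subsection{Random Rules}

We divide the features into $k$ blocks, give each block its own cut point, and let every rule use one feature from each block. For a set $A$, write $p^A=\prod_{i\in A}p_i$.

\begin{lemma}\label{lem:construct}
Let $I_1,\ldots,I_k\subseteq[m]$ be disjoint sets of size $n$, and let $\alpha_1,\ldots,\alpha_k\in(0,1)$ satisfy $\tau:=\sum_j 1/(n\alpha_j)\le1/8$. There is a target of order $k$ such that, for all $\vec q\in[0,1]^m$,
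\[
\Delta(\vec q)^2\le 5\cdot2^k\sigma(\vec q)+50\tau,\qquad\text{where}\quad
\sigma(\vec q)=\prod_{j=1}^k\max_{i\in I_j}\max\{\alpha_j,\rho(\alpha_j,q_i)\}.
\]
\end{lemma}

\begin{proof}
To begin with, set $p_i=\alpha_j$ for $i\in I_j$. Let $P=\prod_j\alpha_j$, $L=\lceil4/P\rceil$, and $\lambda=LP\in[4,5]$. Draw sets $A_1,\ldots,A_L$ independently, each by choosing one element of every block uniformly and independently. The quantity
\[
B=\sum_{l\ne l',\ A_l\cap A_{l'}\ne\emptyset}p^{A_l\cup A_{l'}}
\]
has expectation at most
\[
\lambda^2\sum_{\emptyset\ne J\subseteq[k]}\ \prod_{j\in J}\frac1{n\alpha_j}\le\lambda^2(e^\tau-1)\le2\lambda^2\tau .
\]
Fix a choice with $B\le2\lambda^2\tau$. Put $N=\sum_l\ind(A_l\subseteq W)$ and $Y=\ind(N\ge1)$. Then $\E N=\lambda$ and $\Var N\le\lambda+B$, so Chebyshev's inequality gives $\Prob(Y=0)\le1/\lambda+2\tau\le1/2$. By continuity, we can multiply all $p_i$ by a common factor in $(0,1]$ so that $Y$ becomes balanced. We keep the value of $B$ from before this scaling. The scaling can only decrease $W_i$ and $\hat W_i$. Hence, by \eqref{eq:kappa}, for $i\in I_j$,
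\begin{equation}\label{eq:moments}
\E\hat W_i^2\le\E\hat W_i\le\alpha_j,\qquad \E\hat W_i^2\le\alpha_j\big(\alpha_j+\rho(\alpha_j,q_i)\big).
\end{equation}

Both $Y$ and $N-Y$ are monotone in $W$, so their conditional expectations are monotone in $Z$. By Harris' inequality \cite{Har}, monotone functions of independent variables have non-negative covariance. As in \cite{New}, this yields a comparison of variances:
\[
\Delta(\vec q)^2\le\Var G\le\Var\E[N\mid Z]=\Var\Big(\sum_l\prod_{i\in A_l}\hat W_i\Big).
\]
Expand the last variance. Disjoint pairs $A_l,A_{l'}$ contribute nothing. By \eqref{eq:moments}, the other pairs with $l\ne l'$ contribute at most $B\le50\tau$, and the pairs with $l=l'$ at most $\lambda2^k\sigma(\vec q)$.
\end{proof}

\subsection{Choosing the Cut Points}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(b)]
Let $u=m^{-1/(k+4)}$ and $n=\lfloor m/k\rfloor$. Set $\alpha_j=u^{a_j}$, where $\lfloor k/2\rfloor$ of the exponents $a_j$ equal $4$, another $\lfloor k/2\rfloor$ equal $2$, and, if $k$ is odd, the last one equals $1$. Then $\tau\le2k^2/(mu^4)=2k^2u^k$, which is at most $1/8$ for large $m$.

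For $q=u^c$ with $c>0$, we have $\sigma=u^{\sum_j\phi_{a_j}(c)}$, where $\phi_a(c)=\min(a,|a-c|)$. If $c\ge2$, then $\phi_4+\phi_2\ge2$ and $\phi_1=1$. If $c\le2$, then
\[
\phi_4+\phi_2=6-2c\ge2,\qquad \phi_4+\phi_2+\phi_1\ge5-c\ge3 .
\]
Since $k\ge2$, it follows that $\sum_j\phi_{a_j}(c)\ge k$ for every $c$. Lemma~\ref{lem:construct} gives $\Delta(q)^2=O(u^k)$ uniformly in $q$, and Proposition~\ref{prop:edge} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Let $u\in(0,1)$. As $\beta$ varies, the sets $\{i\mid q_i(\beta)\ge u^2\}$ form a chain. Number the features so that all these sets are initial segments. Let $I_1,\ldots,I_{2r}$ be the first $2r$ consecutive blocks of size $\lfloor m/(2r)\rfloor$. Put $\alpha_j=u^3$ for $j\le r$ and $\alpha_j=u$ for $j>r$.

For each $\beta$, either $q_i(\beta)\ge u^2$ throughout the first $r$ blocks, or $q_i(\beta)<u^2$ throughout the last $r$ blocks. In both cases, $r$ of the factors of $\sigma(\vec q(\beta))$ are at most $u$, and the others are at most $1$. Moreover, $\tau\le8r^2/(mu^3)$. Whenever this is at most $1/8$, we obtain a target with
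\[
\edge(Y,f)\le\big(5(4u)^r+400r^2/(mu^3)\big)^{1/2}.
\]
For fixed $r$, take $u=m^{-1/(r+3)}$. For $r=\lceil\log_2m\rceil$, take $u=1/8$.
\end{proof}

With $f=F$, this also proves the upper bound in Theorem~\ref{thm:main}(c).

\section{Finding a Good Threshold}
\label{sec:good}

We now fix an arbitrary target $Y=g(W)$ of order $k$ and look for a value $q$ with large $\Delta(q)$. In this section, $\lesssim$ and $\gtrsim$ hide positive factors that depend only on $k$. We write $A+i$ and $A-i$ for adding and removing an element, and put $\partial_ig(A)=g(A+i)-g(A-i)\in\{0,1\}$.

\subsection{A Bounded Test Function}

A lower bound on $\Var G$ would not suffice, because the variance may come from rare events. Instead, we correlate the label with a bounded function of $Z$. The next lemma uses only the monotonicity of $g$.

\begin{lemma}\label{lem:test}
Let $0<q<1$ and $I\subseteq[m]$. For $i\in I$, let $w_i\in[0,1]$ be a function of $Z\setminus I$. Put
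\[
V=q(1-q)\sum_{i\in I}w_i^2,\qquad M_i=\sum_{j\in I,\ j<i}w_j(Z_j-q).
\]
Then
\[
3\pi\,\Delta(q)\ge\sum_{i\in I}\kappa_i\,\E\left[\frac{w_i\,\partial_ig(W)}{1+V+M_i^2}\right].
\]
\end{lemma}

\begin{proof}
Let $\Lambda=\sum_{i\in I}w_i(Z_i-q)$, $H=\arctan\Lambda$, and $H_0=\E[H\mid (U_j)_{j\notin I}]$. Then $H-H_0$ is a function of $Z$ with mean zero and absolute value at most $\pi$. Therefore,
\[
\E[Y(H-H_0)]=\E[(G-\E G)(H-H_0)]\le\pi\Delta(q).
\]

Reveal first the $U_j$ with $j\notin I$, and then the remaining variables in increasing order of their indices. Let $\E_i$ denote conditional expectation just before $U_i$ is revealed. At step $i\in I$, the Doob martingales of $Y$ and $H$ have increments $(W_i-p_i)\E_i[\partial_ig(W)]$ and $(Z_i-q)\E_i[\partial_iH]$. By orthogonality of increments,
\[
\E[Y(H-H_0)]=\sum_{i\in I}\kappa_i\,\E\big[\partial_ig(W)\,\E_i[\partial_iH]\big].
\]
Let $\Lambda_i$ be $\Lambda$ without its $i$th summand. The mean value theorem gives
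\[
\partial_iH\ge\frac{w_i}{1+(|\Lambda_i|+1)^2}\ge\frac{w_i}{3(1+\Lambda_i^2)} .
\]
Since $\E_i\Lambda_i^2\le M_i^2+V$, the claim follows from Jensen's inequality.
\end{proof}

\subsection{Essential Parts of Rules}

The rules of $g$ may be highly redundant. We therefore replace them by small sets that noticeably raise the probability of the positive class. Sets of this kind, often called boosters, are familiar from the work of Friedgut and Bourgain on sharp thresholds \cite{Fri}. Put
\[
\delta=\frac1{2k},\qquad b(S)=\E\,g(W\cup S).
\]
Let $\cT$ be the family of minimal non-empty sets $T$ with $b(T)\ge1/2+\delta|T|$. Its members have size at most $k$. Let
\[
d(S)=\sum_{T\in\cT,\ T\supseteq S}p^{T\setminus S}.
\]

\begin{lemma}\label{lem:boost}
The family $\cT$ has the following properties.
\begin{itemize}
\item[(i)] $\sum_{T\in\cT}p^T\ge1/2$.
\item[(ii)] If $i\in T\in\cT$, then $1-p_i\ge\delta$ and $\E\,\partial_ig(W\cup T)\ge\delta$.
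\item[(iii)] $d(S)\le K:=(2^k/\delta^2)^k$ for all $S$, including $S=\emptyset$.
\end{itemize}
\end{lemma}

\begin{proof}
Every rule $A$ has $b(A)=1$ and hence contains a member of $\cT$. The union bound gives (i). By minimality and $b(\emptyset)=1/2$,
\begin{equation}\label{eq:gap}
b(T)-b(S)\ge\delta\qquad\text{for } S\subsetneq T\in\cT .
\end{equation}
Since $b(T)-b(T-i)=(1-p_i)\,\E\,\partial_ig(W\cup T)$, this gives (ii).

For (iii), note that $d(S)\le1$ if $S\in\cT$ or $|S|\ge k$. For any other $S$, let $N$ count the sets $T\in\cT$ with $T\supseteq S$ and $T\setminus S\subseteq W$. By \eqref{eq:gap},
\[
\Cov\big(g(W\cup S),N\big)=\sum_{T\supseteq S}p^{T\setminus S}\big(b(T)-b(S)\big)\ge\delta\,d(S).
\]
Grouping the pairs $T,T'$ by their intersection $R$, we also get
\[
\Var N\le\sum_{T\supseteq S}p^{T\setminus S}\sum_{S\subsetneq R\subseteq T}d(R)\le2^kd(S)\max_{|R|>|S|}d(R).
\]
The Cauchy--Schwarz inequality now gives $d(S)\le2^k\delta^{-2}\max_{|R|>|S|}d(R)$. Downward induction on $|S|$ proves (iii).
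\end{proof}

\subsection{Detecting a Part of a Rule}

Given $S\subseteq W$, the probability that also $S\subseteq Z$ is
\[
\eta(S)=\prod_{i\in S}\min(1,q/p_i).
\]
On the other hand, $S$ lies in $Z$ by mere chance with probability $q^{|S|}$. The next lemma, which is the main step, weighs these two effects against each other.

\begin{lemma}\label{lem:detect}
Let $0<q\le1/2$. Let weights $\nu(S)\in[0,1]$ be given for $1\le|S|\le k$, with $\sum_S\nu(S)q^{|S|}\le1$. Then
\[
\Delta(q)\gtrsim\sum_{T\in\cT}p^T\max_{\emptyset\ne S\subseteq T}\eta(S)\sqrt{\nu(S)} .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Regularizing the weights.} Put $v(S)=0$ for $|S|>k$, and define recursively
\[
v(S)=\min\Big\{1,\ \nu(S)+q\sum_{j\notin S}v(S+j)\Big\}\qquad(1\le|S|\le k).
\]
Then $v\ge\nu$. The sums $v_s=\sum_{|S|=s}v(S)q^s$ satisfy $v_s\le1+(s+1)v_{s+1}$, so $\sum_{s=1}^kv_s\lesssim1$.

Call a set $S$ with $1\le|S|\le k$ \emph{admissible} if it has no non-empty proper subset $R$ with $v(R)=1$. For $R\ne\emptyset$ and $l\ge0$, we claim that
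\[
\sum_{\substack{S\supseteq R\text{ admissible}\\ |S\setminus R|=l}}v(S)q^l\le v(R).
\]
This is clear for $l=0$. For $l\ge1$, the sum is empty if $v(R)=1$. Otherwise, by induction on $l$, it is at most $q\sum_{j\notin R}v(R+j)\le v(R)$. Together with the bound on the $v_s$, which covers $R=\emptyset$, this gives
\begin{equation}\label{eq:spread}
\sum_{S\supseteq R\text{ admissible}}v(S)q^{|S\setminus R|}\lesssim1\qquad\text{for every }R .
\end{equation}

If $S$ is not admissible, a minimal non-empty $R\subseteq S$ with $v(R)=1$ is admissible and satisfies $\eta(R)\ge\eta(S)$. Thus, each $T\in\cT$ has an admissible subset $S_T$ for which $\eta(S_T)\sqrt{v(S_T)}$ is at least the maximum in the statement. Put $\gamma_T=p^T\eta(S_T)\sqrt{v(S_T)}$. It suffices to show $\Delta(q)\gtrsim\sum_T\gamma_T$.

\emph{Step 2: Choosing the test.} Select an element $i_T\in S_T$ for each $T$. A uniformly random $I\subseteq[m]$ satisfies $T\cap I=\{i_T\}$ with probability at least $2^{-k}$. We can therefore fix $I$ such that the family $\cT'$ of sets with this property has $\sum_{T\in\cT'}\gamma_T\ge2^{-k}\sum_{T\in\cT}\gamma_T$. For $i\in I$, define
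\[
w_i=\max\big\{\sqrt{v(S)}\ \big|\ S\text{ admissible},\ S\cap I=\{i\},\ S-i\subseteq Z\big\},
\]
with $\max\emptyset=0$. For $T\in\cT'$, let $E_T$ be the event that $T-i_T\subseteq W$ and $S_T-i_T\subseteq Z$. By \eqref{eq:kappa} and Lemma~\ref{lem:boost}(ii), $\kappa_{i_T}\ge\delta\min(p_{i_T},q)$, and hence
\[
\kappa_{i_T}\Prob(E_T)\ge\delta\,p^T\eta(S_T).
\]
Let $N_i$ be the number of $T\in\cT$ with $i\in T$ and $T-i\subseteq W$. At most $N_i$ of the events $E_T$ with $i_T=i$ occur, and each of them implies $w_i\ge\sqrt{v(S_T)}$. Lemma~\ref{lem:test} therefore gives
\begin{equation}\label{eq:planted}
3\pi\Delta(q)\ge\delta\sum_{T\in\cT'}\gamma_T\,
\E\left[\frac{\partial_{i_T}g(W)}{N_{i_T}(1+V+M_{i_T}^2)}\ \middle|\ E_T\right].
\end{equation}

\emph{Step 3: Bounding the conditional expectations.} Fix $T\in\cT'$ and let $i=i_T$. The event $E_T$ depends only on the features in $T-i$, which lie outside $I$. By Lemma~\ref{lem:boost}(ii) and (iii),
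\[
\Prob(\partial_ig(W)=1\mid E_T)\ge\delta,\qquad
\E[N_i\mid E_T]\le\sum_{R\subseteq T}d(R)\lesssim1 .
\]
Next, bound the maximum in each $w_j^2$ by a sum, and group the sets $S$ by $R=S\cap T$. With \eqref{eq:spread}, this yields
\[
\E[M_i^2\mid E_T]\le\E[V\mid E_T]\le\sum_{S\text{ admissible}}v(S)q^{|S\setminus T|}\lesssim1 .
\]
By Markov's inequality, there is a constant $C$ depending only on $k$ such that $N_i+V+M_i^2>C$ has conditional probability at most $\delta/2$. Each conditional expectation in \eqref{eq:planted} is thus at least $\delta/(2C(1+C))$.
\end{proof}

\subsection{Choosing the Quantile}

On a logarithmic scale, choosing $q$ and $S$ amounts to approximating a vector by a multiple of an indicator vector. For $\vec a\in[0,1]^k$, $S\subseteq[k]$, and $c\in[0,1]$, define the error and the overshoot of this approximation by
\[
\err(S,c)=\sum_{i\in S}|a_i-c|+\sum_{i\notin S}a_i,\qquad
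\ov(S,c)=\sum_{i\in S}\max(c-a_i,0).
\]
Let $\Gamma=\{0,\frac14,\frac12,\frac34,1\}$. The following lemma, proved in Appendix~\ref{app:step}, determines the exponent.

\begin{lemma}\label{lem:step}
For every $k\ge1$ and $\vec a\in[0,1]^k$, there are a non-empty $S\subseteq[k]$, $c\in[0,1]$, and $c_0\in\Gamma$ such that
\[
\max\Big\{\ov(S,c),\ \tfrac12\err(S,c)\Big\}\le\frac k8-\frac{|c-c_0|}{k+3}\,.
\]
\end{lemma}

Different sets $T$ may call for different quantiles. The last term in the lemma allows us to average over these quantiles at only a constant cost.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(b)]
Let $t=m^{-4/(k+4)}$ and $\varepsilon=t^{k/8}=m^{-k/(2k+8)}$, so that $mt\varepsilon^2=1$. Assume that $m$ is large enough for $t\le1/2$. Let $\cT_0$ consist of the sets $T\in\cT$ that contain a feature with $p_i\le t$.

Suppose first that $\sum_{T\in\cT_0}p^T\ge1/4$. Apply Lemma~\ref{lem:detect} with $q=t$, where $\nu=\varepsilon^2$ on singletons and $\nu=0$ elsewhere. Every $T\in\cT_0$ contains a singleton with $\eta=1$, so $\Delta(t)\gtrsim\varepsilon$.

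Otherwise, $\sum_{T\in\cT\setminus\cT_0}p^T\ge1/4$ by Lemma~\ref{lem:boost}(i). For any $q\le1/2$, the weights
\[
\nu(S)=\frac1{2^kK}\min\Big\{1,\ \max_{T\in\cT,\ T\supseteq S}\frac{p^T}{q^{|S|}}\Big\}
\]
satisfy the assumption of Lemma~\ref{lem:detect}, because $\sum_Tp^T\le K$. Thus,
\begin{equation}\label{eq:score}
\Delta(q)\gtrsim\sum_{T\in\cT}p^T\xi_q(T),\qquad
\xi_q(T)=\max_{\emptyset\ne S\subseteq T}\eta(S)\min\Big\{1,\sqrt{p^T/q^{|S|}}\Big\}.
\end{equation}

Fix $T\in\cT\setminus\cT_0$, and write $p_i=t^{a_i}$ with $a_i\in(0,1)$ for $i\in T$. Apply Lemma~\ref{lem:step} to this vector. Since $|T|\le k$, its bound remains valid with $k$ in place of $|T|$. For the resulting $S$ and $q=t^c$, we have
\[
\eta(S)=t^{\ov(S,c)},\qquad p^T/q^{|S|}=t^{\err(S,c)-2\ov(S,c)} .
\]
Consequently,
\[
\xi_{t^c}(T)\ge t^{\max\{\ov(S,c),\,\err(S,c)/2\}}\ge\varepsilon\,\rho(t^c,t^{c_0})^{-1/(k+3)} .
\]

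Let $Q=\{1/2,1/4,1/8,\ldots\}$ and $\lambda(q)=\sum_{c_0\in\Gamma}\rho(q,t^{c_0})^{1/(k+3)}$. Summing geometric series shows that $\sum_{q\in Q}\lambda(q)\lesssim1$. The element $q\in Q$ with $t^c/2\le q<t^c$ satisfies $\xi_q(T)\ge2^{-k}\xi_{t^c}(T)$, and hence $\lambda(q)\xi_q(T)\ge2^{-k-1}\varepsilon$. By Proposition~\ref{prop:edge} and \eqref{eq:score},
\[
\edge(Y,F)\gtrsim\sum_{q\in Q}\lambda(q)\Delta(q)
\gtrsim\sum_{T\in\cT\setminus\cT_0}p^T\sum_{q\in Q}\lambda(q)\xi_q(T)\gtrsim\varepsilon . \qedhere
\]
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

In this paper, we determined how much of a balanced Sugeno target on independent continuous features survives the quantile transformation. In the worst case, the advantage over random guessing tends to zero with the number of features, even for disjunctions, and it does so polynomially fast for $k\ge2$. This does not contradict the good benchmark results in \cite{AH}. It shows that a substantially better worst-case guarantee requires the labels to be used in choosing the utilities. Several questions remain:

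\begin{itemize}
\item Is the quantile transformation optimal among all unsupervised ones? For $k\ge2\lceil\log_2m\rceil$ it is, up to a constant factor. For fixed even $k$, our results place the best worst-case edge between the orders $m^{-k/(2k+8)}$ and $m^{-k/(2k+12)}$.
\item The constants in Theorem~\ref{thm:main}(b) depend on $k$, so the exact order is open when $k$ grows slowly with $m$.
\item Our lower bounds allow capacities of any order. We do not know the exact rate when the learner is also restricted to a fixed order $k\ge2$.
\end{itemize}

\appendix

\section{Approximation by a Single Level}
\label{app:step}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Assume $a_1\ge\cdots\ge a_k$. For $0\le j\le k$, write $\err(j,c)$ and $\ov(j,c)$ for the values at $S=[j]$. Call a pair $(j,c)$ with $1/4\le c\le1$ \emph{good} if
\[
\ov(j,c)\le k/8\qquad\text{and}\qquad\err(j,c)\le k/4-\operatorname{dist}(c,\Gamma).
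\]

It suffices to find a good pair. If $j=0$, then $\sum_ia_i\le k/4$, and we take $S=[k]$ and $c=c_0=0$. Otherwise, take $S=[j]$ and lower $c$ by $\zeta=\operatorname{dist}(c,\Gamma)/(k+2)\le1/8$. The error grows by at most $k\zeta$, so it is now at most $k/4-2\zeta$. The overshoot vanishes or drops by at least $\zeta$, so it is at most $k/8-\zeta$. The new distance to $\Gamma$ is at most $(k+3)\zeta$, as required.

Let $s$ and $s'$ be the numbers of entries greater than $1/2$ and $1/4$, respectively. Every entry contributes at most $1/2$ to $\err(s,1)+\err(s',1/2)$, so one of these two errors is at most $k/4$.

\emph{Case 1: $\err(s',1/2)\le k/4$.} If $\ov(s',1/2)\le k/8$, the pair $(s',1/2)$ is good. Otherwise, $(s',1/4)$ is good, because it has no overshoot and
\[
\err(s',1/4)=\err(s',1/2)+s'/4-2\ov(s',1/2)\le k/4 .
\]

\emph{Case 2: $\err(s,1)\le k/4$.} Call an index $j\le s$ \emph{safe} if $\ov(j,1)\le k/8$ or $j\le k/2+1$. We first show:
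\begin{equation}\label{eq:safe}
\text{if $j$ is safe and $\err(j,1)\le k/4$, then a good pair exists.}
\end{equation}
If $\ov(j,1)\le k/8$, the pair $(j,1)$ is good. Otherwise, $1\le j\le k/2+1$. Let $c=a_{\lceil j/2\rceil}$. In passing from the level $1$ to the level $c$, the $\lfloor j/2\rfloor+1$ entries with $\lceil j/2\rceil\le i\le j$ each reduce the error by $1-c$. The at most $\lfloor j/2\rfloor$ earlier entries each raise it by at most $1-c$. Hence,
\[
\err(j,c)\le k/4-(1-c).
\]
At most $\lfloor j/2\rfloor$ entries contribute to $\ov(j,c)$, each less than $1/2$. If $j$ is odd, or if $j$ is even and $a_{j/2}-a_{j/2+1}\le1/4$, this gives $\ov(j,c)\le(j-1)/4\le k/8$, and $(j,c)$ is good. In the remaining case, $j$ is even and $a_{j/2}>3/4>a_{j/2+1}$. Then $\err(j,3/4)=\err(j,c)$ and $\ov(j,3/4)\le j/8$, so $(j,3/4)$ is good. This proves \eqref{eq:safe}.

We may thus assume that $s$ is not safe. Let $r<s$ be the largest safe index. Then $2r\ge k+1$ and $\ov(r+1,1)>k/8$. By \eqref{eq:safe}, we may also assume $\err(r,1)>k/4$. Put $c=a_{r+1}>1/2$, and let $j$ be the number of entries greater than $c/2$. In the sum $\err(r,1)+\err(j,c)$, each of the first $r$ entries contributes $1-c$, and each later entry at most $c$. Therefore,
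\[
\err(r,1)+\err(j,c)\le k/2-(2r-k)(c-1/2),
\]
and so $\err(j,c)\le k/4-(c-1/2)$. Finally, $c-a_i\le\min(a_i,1-a_i)$ for $r+1<i\le j$. This gives
\[
\ov(j,c)\le\sum_{i>r+1}\min(a_i,1-a_i)=\err(s,1)-\ov(r+1,1)<k/8 ,
\]
so $(j,c)$ is good.
\end{proof}

\section{Targets of Order One}
\label{app:one}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
For the upper bound, let $L$ be the largest integer with $2L^L\le m$, so that $L=\Theta(\log m/\log\log m)$. Take disjoint blocks $I_1,\ldots,I_L$ with $|I_l|=L^l$, and put $p_i=\theta L^{-l-1}$ on $I_l$. Let $Y=1$ if $W$ meets one of the blocks. For $\theta=1$, we have $\Prob(Y=0)\le1/e$, so some $\theta\in(0,1]$ makes $Y$ balanced.

We have $1-G=\prod_lG_l$ with independent factors $G_l=\prod_{i\in I_l}(1-\hat W_i)\in[0,1]$. Hence, $\Delta(q)\le\sum_l\E|G_l-\E G_l|$. The $l$th summand can be bounded in three ways:
\begin{itemize}
\item by $2qL^l$, since $G_l$ is constant on the event $Z\cap I_l=\emptyset$;
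\item by $2\E(1-G_l)\le2/L$;
\item by $(qL^{l+2})^{-1/2}$, since $\Var G_l\le\sum_{i\in I_l}\Var\hat W_i\le\sum_{i\in I_l}p_i^2/q$.
\end{itemize}
With $z_l=qL^{l+1}$, we obtain
\[
\Delta(q)\le\frac2L\sum_l\min\big\{z_l,\ 1,\ \sqrt{L/z_l}\big\}=O(1/L),
\]
because at most two of the $z_l$ lie in $[1,L]$, and the other terms form two geometric series.

For the lower bound, note that $\cT$ consists of singletons. Number them $1,\ldots,n$ so that $p_1\ge\cdots\ge p_n$. By Lemma~\ref{lem:boost}(i), $\sum_{i\le n}p_i\ge1/2$. If $A\subseteq[n]$, $q\le1/2$, and $q|A|\le1$, Lemma~\ref{lem:detect} with $\nu(\{i\})=\ind(i\in A)$ gives
\[
\Delta(q)\gtrsim\sum_{i\in A}\min(p_i,q).
\]
Let $B=\lceil\sqrt{\log m}\,\rceil\ge2$. If $p_i\ge1/(Bi)$ for some $i\le n$, take $A=[i]$ and $q=1/(Bi)$. Then $\Delta(q)\gtrsim1/B$, which is more than enough. Otherwise, one of the at most $1+\log_Bm$ non-empty sets $A=\{i\le n\mid B^{j-1}\le i<B^j\}$ has
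\[
\sum_{i\in A}p_i\ge\frac1{2(1+\log_Bm)}\gtrsim\frac{\log\log m}{\log m}.
\]
For $q=B^{-j}$, we have $q|A|\le1$ and $p_i\le q$ on $A$, which completes the proof.
\end{proof}

\section{Targets of Arbitrary Order}
\label{app:all}

It remains to prove the lower bound in Theorem~\ref{thm:main}(c). It holds for every target, and all constants in this section are absolute. Consider a Boolean function $Y$ of finitely many independent fair bits. A bit is pivotal if flipping it changes $Y$, and its influence is the probability of this event. Let $s$ be the number of pivotal bits, and let $\Sigma$ be the sum of the squared influences. Eldan and Gross \cite[Theorem 3 of the arXiv version]{EG} proved that
\begin{equation}\label{eq:EG}
\E\sqrt s\gtrsim\Var(Y)\sqrt{\log(2+e/\Sigma)} .
\end{equation}
We apply this inequality to the binary digits of the $U_i$, a device that goes back to \cite{BKKKL}.

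\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(c)]
Changing $Y$ on an event of probability $\zeta$ changes each $\Delta(q)$ by at most $2\zeta$. It therefore suffices to bound $\Delta=\sup_q\Delta(q)$ when $Y=g(W)$ has $\Var Y\ge1/5$ and all $p_i$ are dyadic rationals. Such a $Y$ is a function of finitely many digits. We may assume $\Delta\le m^{-1/4}$.

Write $\bar p=\min(p,1-p)$, and let $Q$ be the set of all $q\in(0,1)$ with $\bar q\in\{1/2,1/4,\ldots\}$. Then $\sum_{q\in Q}\bar q^{1/8}\lesssim1$. For each $i$, choose $q_i^*\in Q$ on the same side of $1/2$ as $p_i$, with $\bar p_i/2<\bar q_i^*\le\bar p_i$. At $q=q_i^*$, we have $\kappa_i\ge\bar p_i/4$.

Flipping the $l$th digit of $U_i$ changes $W_i$ with probability at most $2\min(\bar p_i,2^{-l})$. Hence, if $s_i$ denotes the number of pivotal digits of $U_i$,
\begin{equation}\label{eq:digits}
\E[s_i\mid(U_j)_{j\ne i}]\lesssim\bar p_i\log(1/\bar p_i)\,\partial_ig(W),\qquad
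\Sigma\lesssim\sum_i\bar p_i^{\,2}\log(1/\bar p_i)\,(\E\,\partial_ig(W))^2 .
\end{equation}
Since $\Cov(G,Z_i)=\kappa_i\E\,\partial_ig(W)$, Bessel's inequality gives, for every $q$,
\[
\sum_i\frac{\kappa_i^2\,(\E\,\partial_ig(W))^2}{q(1-q)}\le\Var G\le\Delta .
\]
Multiply by $\bar q^{1/8}$, sum over $Q$, and keep for each $i$ only the term $q=q_i^*$. This yields $\sum_i\bar p_i^{\,9/8}(\E\,\partial_ig(W))^2\lesssim\Delta$, and so $\Sigma\lesssim m^{-1/4}$. By \eqref{eq:EG}, $\E\sqrt s\gtrsim\sqrt{\log m}$.

Let $J=\{i\mid\bar p_i\ge m^{-3/2}\}$ and $s_J=\sum_{i\in J}s_i$. By \eqref{eq:digits}, $\E(s-s_J)=o(1)$, so also $\E\sqrt{s_J}\gtrsim\sqrt{\log m}$.

For each $q\in Q$, apply Lemma~\ref{lem:test} with $I=[m]$ and all weights equal to $\min\{1,(m\bar q)^{-1/2}\}$, so that $V\le1$. Denote the partial sums by $M_i(q)$. The same summation over $Q$ as above gives
\begin{equation}\label{eq:summed}
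\Delta\gtrsim\sum_{i\in J}\bar p_i^{\,9/8}\min\{1,(m\bar p_i)^{-1/2}\}\ \E\left[\frac{\partial_ig(W)}{2+M_i(q_i^*)^2}\right].
\end{equation}
For $i\in J$, we have
\[
\bar p_i^{\,1/4}\min\{1,(m\bar p_i)^{-1/2}\}\gtrsim\frac{\log(1/\bar p_i)}{\sqrt m} .
\]
Moreover, $M_i(q)$ does not depend on $U_i$. Thus, \eqref{eq:digits} and \eqref{eq:summed} imply
\[
\sqrt m\,\Delta\gtrsim\sum_{i\in J}\E\left[\frac{s_i}{(\bar q_i^*)^{1/8}\,(2+M_i(q_i^*)^2)}\right]\ge\E\left[\frac{s_J}\Xi\right],
\qquad
\Xi=\sum_{q\in Q}\bar q^{1/8}\Big(2+\max_iM_i(q)^2\Big).
\]
By Doob's maximal inequality, $\E\max_iM_i(q)^2\le4$, so $\E\,\Xi\lesssim1$. The Cauchy--Schwarz inequality finally gives $\E[s_J/\Xi]\ge(\E\sqrt{s_J})^2/\E\,\Xi\gtrsim\log m$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AH} S.~Abbaszadeh and E.~H\"ullermeier. Machine learning with the Sugeno integral: The case of binary classification. arXiv:2007.03046, 2020.

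\bibitem{BBL} A.~Blum, C.~Burch, and J.~Langford. On learning monotone Boolean functions. In \emph{Proc.\ 39th FOCS}, 1998.

\bibitem{BKKKL} J.~Bourgain, J.~Kahn, G.~Kalai, Y.~Katznelson, and N.~Linial. The influence of variables in product spaces. \emph{Israel Journal of Mathematics}, 77, 1992.

\bibitem{BCLMM} D.~Bouyssou, M.~Couceiro, C.~Labreuche, J.-L.~Marichal, and B.~Mayag. Using Choquet integral in machine learning: What can MCDA bring? In \emph{Proc.\ DA2PL}, 2012.

\bibitem{BM} D.~Bouyssou and T.~Marchant. An axiomatic approach to noncompensatory sorting methods in MCDM, I: The case of two categories. \emph{European Journal of Operational Research}, 178, 2007.

\bibitem{EG} R.~Eldan and R.~Gross. Concentration on the Boolean hypercube via pathwise stochastic analysis. \emph{Inventiones Mathematicae}, 230, 2022. arXiv:1909.12067.

\bibitem{Fri} E.~Friedgut. Sharp thresholds of graph properties, and the $k$-SAT problem. With an appendix by J.~Bourgain. \emph{Journal of the American Mathematical Society}, 12, 1999.

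\bibitem{Har} T.~E.~Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proceedings of the Cambridge Philosophical Society}, 56, 1960.

\bibitem{MO} E.~Mossel and R.~O'Donnell. On the noise sensitivity of monotone functions. \emph{Random Structures \& Algorithms}, 23, 2003.

\bibitem{New} C.~M.~Newman. Normal fluctuations and the FKG inequalities. \emph{Communications in Mathematical Physics}, 74, 1980.

\bibitem{OW} R.~O'Donnell and K.~Wimmer. KKL, Kruskal--Katona, and monotone nets. \emph{SIAM Journal on Computing}, 42, 2013.

\bibitem{Tal} M.~Talagrand. How much are increasing sets positively correlated? \emph{Combinatorica}, 16, 1996.

\end{thebibliography}

\end{document}
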